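\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{On the Large-Penalty Limit of EnKS-4DVAR\\ with a Fixed Ensemble Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The EnKS-4DVAR method computes Levenberg-Marquardt steps by an ensemble Kalman smoother, which receives the penalty as an artificial observation. We determine what a large penalty does when the ensemble size $N$ is fixed. Let $m$ be the state dimension and $k$ the number of time steps. For $N\ge m+3$, the iterates converge to a diffusion, whose drift descends the 4DVAR objective function discounted by the factor $(N-m-2)/(N-1)$ per time step. For $N\le m+2$ and linear problems, the limiting mean does not depend on the data at all. Damping can also make the iterates diverge exponentially on a linear problem. For $N\ge m+3$, we find the exact ensemble size needed for stability on all linear problems; it is asymptotic to $km/\pi$. Dividing the sample covariances by $N-m-2$ instead of $N-1$ removes the discount and gives stability for all $N\ge 2m+3$, independently of $k$. With antithetic perturbations and a growing penalty in addition, the iterates approach the stationary points of the exact nonlinear problem almost surely, for every fixed $N\ge m+3$.
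\end{abstract}

\section{Introduction}

Weak-constraint four-dimensional variational data assimilation (4DVAR) estimates the trajectory of a system by fitting it to a background state, to an imperfect model, and to observations. This is a nonlinear least squares problem, and its Gauss-Newton steps can be computed by the Kalman smoother \cite{Bell}. The EnKS-4DVAR method \cite{MBG,MBGGK} computes them by the ensemble Kalman smoother (EnKS) \cite{Evensen}, with finite differences in place of the tangent model. Because Gauss-Newton iterations can fail, the steps are damped by a Levenberg-Marquardt (LM) penalty with a weight $\gamma$. The penalty is passed to the smoother as an artificial observation of the previous iterate, with the covariance $\gamma^{-1}I$ \cite{JM}.

We ask what this artificial observation does when $\gamma$ is large and the ensemble size $N$ stays fixed. With an exact linear solver, a large penalty is the safe choice, since it turns the method into gradient descent with the step length $1/\gamma$. This safety is the reason for having the penalty, so it is natural to ask if it survives the use of an ensemble.

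Bergou, Gratton, and Mandel \cite{BGM} proved that each iterate of EnKS-4DVAR converges to the corresponding LM iterate when first the finite difference step $\tau$ goes to zero and then $N\to\infty$. The penalty and the iteration number are fixed there. Almost sure convergence of LM methods with random models was established in \cite{BGV,BDKR}, with applications to ensemble methods, using an acceptance test and hypotheses on the probability that the model is accurate. Finite ensembles are better understood in filtering. The bias of the sample gain is studied in \cite{FB,SB}, and recent estimates uniform in time can be found in \cite{CSW,DNR}. For smoothers, the accumulation of spurious correlations along the window is documented in \cite{Khare,Ramgraber}. Ensemble methods have also been designed on purpose as Langevin samplers, with a finite-ensemble correction of the drift \cite{GNR}. To our knowledge, the large-penalty limit of EnKS-4DVAR has not been considered.

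In this paper, we compute this limit for states of dimension $m$ and a window of $k$ steps. If $N\ge m+3$, the step has a mean of order $\gamma^{-1}$ but a random part of order $\gamma^{-1/2}$, and the limit is an explicit diffusion, the same for every $\tau\in[0,1]$ (Theorem \ref{thm:diffusion}). Its drift is a scaled gradient of a different objective function, in which time $i$ has the weight $\rho^i$, with
\[
\rho=\frac{N-m-2}{N-1}.
\]
On linear problems, the limiting mean is the minimizer of this discounted function. For $N\le m+2$, it is the free model run from the background (Theorem \ref{thm:mean}).

The noise at each time grows with the model residuals at all later times, and this feedback can destroy stability. Our main result (Theorem \ref{thm:threshold}) is that, for $N\ge m+3$, the heavily damped method is stable on every linear problem if and only if
\[
\sigma_{\min}\bigl((N-m-2)I-(N-m-1)\mathsf S\bigr)\ge\frac m2,
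\]
where $\mathsf S$ is the $k\times k$ shift matrix. For large $k$ and $m$, this requires about $1/\pi$ times as many members as the 4DVAR problem has unknowns. If the left side is less than $m/2-1$, there are linear problems on which the iterates go to infinity almost surely, even when they start at the solution. Finally, we remove both defects by the standard correction of an inverse sample covariance \cite{Hartlap}, and we obtain a method for the nonlinear problem that needs neither $N\to\infty$ nor $\tau\to0$ (Theorems \ref{thm:corrected} and \ref{thm:antithetic}).

Section \ref{sec:prelim} collects the tools from probability, and Section \ref{sec:problem} formulates the problem. Section \ref{sec:step} states the algorithm and expands one iteration for a large penalty. The limit of the iterates is identified in Section \ref{sec:limit}, their stability is the subject of Section \ref{sec:stability}, and Section \ref{sec:corrected} treats the corrected method.

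\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean and the spectral norm, $|u|_Q^2=u^\T Qu$, and $\|Z\|_p=(\EE|Z|^p)^{1/p}$. Symmetric matrices are ordered as quadratic forms. The positive constants $c$ and $C$ may change from line to line. For an $m\times n$ matrix $F$, let $\sigma(F)$ be the square root of the smallest eigenvalue of $FF^\T$, and, if $\sigma(F)>0$, let $F^+=F^\T(FF^\T)^{-1}$. In the next two lemmas, $V$ is an $m\times n$ matrix with independent $N(0,Q)$ columns, $Q>0$.

\begin{lemma}[Inverse Wishart moments]\label{lem:wishart}
If $n\ge m+2$, then $\EE\,\sigma(V)^{-p}<\infty$ for $0<p<3$, and
\[
\EE(VV^\T)^{-1}=\frac{Q^{-1}}{n-m-1},\qquad \EE\,V^+V=\frac mn I.
\]
If $n\le m+1$, then $\EE\tr(VV^\T+\varepsilon^2I)^{-1}\to\infty$ as $\varepsilon\to0$.
\end{lemma}

\begin{proof}
It is enough to consider $Q=I$. For $n<m$, the matrix $VV^\T$ is singular. For $n\ge m$, the diagonal entries of its inverse are reciprocals of $\chi^2$ variables with $n-m+1$ degrees of freedom \cite[Section 3.2]{Muirhead}. The assertions follow from the moments of the $\chi^2$ distribution, orthogonal invariance, and monotone convergence.
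\end{proof}

\begin{lemma}[Gaussian shift]\label{lem:shift}
Let $f$ be a bounded measurable matrix-valued function. For every $m\times n$ matrix $S$,
\[
\bigl|\EE f(V+S)-\EE f(V)-\EE[f(V)\tr(V^\T Q^{-1}S)]\bigr|
\le C\bigl(|S|^2\|f(V)\|_2+|S|^4\sup|f|\bigr),
\]
with $C$ independent of $f$ and $S$. If $f$ has $n\times m$ values and $f(VU)=U^\T f(V)$ for all orthogonal $U$, then
\[
\EE f(V)=0,\qquad \EE[f(V)\tr(V^\T Q^{-1}S)]=\frac1nS^\T Q^{-1}\EE[Vf(V)].
\]
\end{lemma}

\begin{proof}
For $|S|>1$, the left side of the inequality is at most $C|S|\sup|f|$. For $|S|\le1$, the density of the law of $V+S$ with respect to the law of $V$ is $\exp(\tr(V^\T Q^{-1}S)-\frac12\tr(S^\T Q^{-1}S))$. It differs from $1+\tr(V^\T Q^{-1}S)$ by at most $C|S|^2$ in $L^2$, and the Cauchy-Schwarz inequality applies. For the second part, replace $V$ by $VU$, where $U$ is independent and uniformly distributed on the orthogonal group. Then use $\EE U=0$ and $\EE[U^\T\tr(U^\T Z)]=Z^\T/n$ for a fixed matrix $Z$.
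\end{proof}

\begin{lemma}[Logarithm of a rational function]\label{lem:log}
Let $Z$ be a ratio of two nonzero polynomials of degree at most $D$ in a nondegenerate Gaussian vector. Then $\|\log|Z|-t\|_{10}\le C_D$ for some real number $t$, where $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
For such a polynomial $P$, the Carbery-Wright inequality \cite[Theorem 8]{CW} states that $\PP(|P|\le u\|P\|_2)\le CDu^{1/D}$. Chebyshev's inequality gives $\PP(|P|\ge\|P\|_2/u)\le u^2$. Thus $\log(|P|/\|P\|_2)$ has exponential tails with constants depending only on $D$.
\end{proof}

\begin{lemma}[Diffusion approximation]\label{lem:SV}
Suppose that $dx=b(x)\,dt+\Sigma(x)\,dW$ has locally Lipschitz coefficients and its solutions do not explode. For each $\gamma$, let $(x^j)$ be a Markov chain started at a fixed $x^0$, whose step $d$ from the state $x$ satisfies
\[
\gamma\,\EE d\to b(x),\qquad\gamma\,\EE dd^\T\to\Sigma(x)\Sigma(x)^\T,\qquad\gamma\,\EE|d|^{5/2}\to0
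\]
locally uniformly in $x$ as $\gamma\to\infty$. Then the process $t\mapsto x^{\lfloor\gamma t\rfloor}$ converges in distribution to the solution started at $x^0$.
\end{lemma}

This is a special case of \cite[Theorem 11.2.3]{SV}.

\section{The nonlinear data assimilation problem}\label{sec:problem}

Let $k\ge1$. The unknown is the composite state $x=(x_0,\ldots,x_k)$, $x_i\in\mathbf R^m$. We are given a background state $x_{\mathrm b}$ with the covariance $Q_0$, model operators $\cM_i$ with error covariances $Q_i$ for $1\le i\le k$, and data $y_i$ with observation operators $\cH_i$ and error covariances $R_i$ for $0\le i\le k$. All covariances are positive definite. A time without data has $\cH_i=0$.

\begin{assumption}
The operators $\cM_i$ and $\cH_i$ are twice continuously differentiable, and their second derivatives grow at most polynomially.
\end{assumption}

This assumption is in force throughout. The problem is called linear if all operators are affine. Define the model residuals $r_0=x_0-x_{\mathrm b}$ and $r_i=x_i-\cM_i(x_{i-1})$, and put
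\[
M_i=\cM_i'(x_{i-1}),\qquad H_i=\cH_i'(x_i),\qquad g_i=H_i^\T R_i^{-1}(y_i-\cH_i(x_i)).
\]
Terms that contain $M_0$ or $M_{k+1}$ are understood to be zero.

\begin{definition}
The 4DVAR objective function with the discount factor $\rho>0$ is
\[
J_\rho(x)=\frac12\sum_{i=0}^k\rho^{\,i}\Bigl(\rho^{-1}|r_i|^2_{Q_i^{-1}}+|y_i-\cH_i(x_i)|^2_{R_i^{-1}}\Bigr).
\]
\end{definition}

The problem to be solved is the minimization of $J=J_1$. Differentiation shows that
\begin{equation}\label{eq:b}
b_l(x):=-\rho^{-l}\nabla_{x_l}J_\rho(x)=g_l-\rho^{-1}Q_l^{-1}r_l+M_{l+1}^\T Q_{l+1}^{-1}r_{l+1}.
\end{equation}
For a linear problem, $J_\rho$ has a unique minimizer $\hat x(\rho)$. We denote by $\hat x(0)$ the free model run, that is, the solution of $r_0=\dots=r_k=0$. It solves the equations $\rho b_l=0$ at $\rho=0$, and it does not depend on the data.

\section{EnKS-4DVAR with a large penalty}\label{sec:step}

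\subsection{The algorithm}

We leave the divisor $a$ in the sample covariances free. The standard method has $a=N-1$.

\begin{algorithm}[EnKS-4DVAR]\label{alg:main}
Given $x^0$, $N\ge2$, $\gamma\ge1$, $\tau\in[0,1]$, and $a>0$.

LM loop: For $j=1,2,\ldots$, put $x=x^{j-1}$ and
\[
\tilde H_i=\begin{bmatrix}H_i\\ I\end{bmatrix},\qquad
\tilde R_i=\begin{bmatrix}R_i&0\\0&\gamma^{-1}I\end{bmatrix},\qquad
\tilde y_i=\begin{bmatrix}y_i-\cH_i(x_i)+H_ix_i\\ x_i\end{bmatrix}.
\]
Let $\varphi_i(w)=(\cM_i(x_{i-1}+\tau w)-\cM_i(x_{i-1}))/\tau$ if $\tau>0$, and $\varphi_i(w)=M_iw$ if $\tau=0$.

EnKS loop: For $i=0,\ldots,k$, draw new independent perturbations $V_i^\mu\sim N(0,Q_i)$ and $\tilde W_i^\mu\sim N(0,\tilde R_i)$, $\mu=1,\ldots,N$. Compute the forecast
\[
X^\mu_{0|-1}=x_{\mathrm b}+V_0^\mu,\qquad
X^\mu_{i|i-1}=\cM_i(x_{i-1})+\varphi_i(X^\mu_{i-1|i-1}-x_{i-1})+V_i^\mu\quad(i\ge1),
\]
and, for $l=0,\ldots,i$, the analysis
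\[
X^\mu_{l|i}=X^\mu_{l|i-1}+P_{li}\tilde H_i^\T(\tilde H_iP_{ii}\tilde H_i^\T+\tilde R_i)^{-1}
(\tilde y_i-\tilde W_i^\mu-\tilde H_iX^\mu_{i|i-1}),
\]
where $P_{li}=a^{-1}\sum_\mu(X^\mu_{l|i-1}-\bar X_{l|i-1})(X^\mu_{i|i-1}-\bar X_{i|i-1})^\T$ and a bar denotes the sample mean.

The new iterate is $x^j=x+d$, where $d_l=\bar X_{l|k}-x_l$.
\end{algorithm}

For $\tau=0$, this is the method with tangent operators of \cite[Section 6.3]{BGM}. For $\tau>0$ and affine $\cH_i$, it is the derivative-free method of \cite[Section 6.4]{BGM}. We penalize all components of $x$, as in \cite{MBG}, while \cite{BGM} leaves out $x_0$. If $\cM_1$ is affine, the components $x_1,\ldots,x_k$ in that variant follow Algorithm \ref{alg:main} with the background covariance $M_1Q_0M_1^\T+Q_1$. Our results then apply to them after a shift of the time index.

\subsection{Means and anomalies}

From now on,
\[
\varepsilon=\gamma^{-1/2},\qquad n=N-1,\qquad\nu=N-m-2,\qquad\rho=\max\{\nu,0\}/a.
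\]
Let $L_i=(\gamma I+H_i^\T R_i^{-1}H_i)^{-1/2}$. Since
$\tilde H_i^\T(\tilde H_iP\tilde H_i^\T+\tilde R_i)^{-1}=(P+L_i^2)^{-1}L_i^2\tilde H_i^\T\tilde R_i^{-1}$ for $P\ge0$, the analysis can be written as
\begin{equation}\label{eq:analysis}
X^\mu_{l|i}=X^\mu_{l|i-1}+P_{li}(P_{ii}+L_i^2)^{-1}\bigl(x_i+L_i^2g_i+L_iE_i^\mu-X^\mu_{i|i-1}\bigr),
\end{equation}
where $E_i^\mu=-L_i\tilde H_i^\T\tilde R_i^{-1}\tilde W_i^\mu\sim N(0,I)$.

Fix an $N\times n$ matrix $B$ with orthonormal columns orthogonal to the vector of ones. If an ensemble is written as an $m\times N$ matrix $X$, we call $XB$ its anomaly. Let $v_i,V_i$ be the mean and the anomaly of $(V_i^\mu)$, and $e_i,E_i$ those of $(E_i^\mu)$. Then $v_i\sim N(0,Q_i/N)$ and $e_i\sim N(0,I/N)$, the columns of $V_i$ and $E_i$ are $N(0,Q_i)$ and $N(0,I)$, and all of these vectors are independent. We collect them into one Gaussian vector $\omega$.

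Let $d_{l|i},A_{l|i}$ be the mean and the anomaly of $(X^\mu_{l|i}-x_l)$. Let $u_i,S_i$ be those of $(\varphi_i(X^\mu_{i-1|i-1}-x_{i-1}))$, with $u_0=0$ and $S_0=0$. The forecast anomaly is $F_i=V_i+S_i$. Define
\[
\Omega_i(F)=FF^\T+aL_i^2,\qquad\Gamma_i(F)=F^\T\Omega_i(F)^{-1},\qquad
D_i(F)=I-F\Gamma_i(F)=aL_i^2\Omega_i(F)^{-1}.
\]
When the argument is omitted, it is $F_i$. The mean innovation in (\ref{eq:analysis}) is
\[
\iota_i=r_i-u_i-v_i+L_i^2g_i+L_ie_i.
\]
Using $D_iF_i=aL_i^2\Gamma_i^\T$, we split (\ref{eq:analysis}) into
\begin{align}
d_{i|i}&=L_i^2g_i+L_ie_i-D_i\iota_i,&
A_{i|i}&=L_iE_i+aL_i^2\Gamma_i^\T-D_iL_iE_i,\label{eq:filter}\\
d_{l|i}&=d_{l|i-1}+A_{l|i-1}\Gamma_i\iota_i,&
A_{l|i}&=A_{l|i-1}(I-\Gamma_iF_i+\Gamma_iL_iE_i),\quad l<i.\label{eq:smoother}
\end{align}

For random $Z$ and $t$, we write $Z=O(t)$ if $|Z|\le Ct(1+|\omega|)^C$, with $C$ independent of $\varepsilon\in(0,1]$, of $\tau$, and of $x$ in a given compact set. We have $c\varepsilon I\le L_i\le\varepsilon I$ and $L_i=\varepsilon I+O(\varepsilon^3)$. Hence, for all $F$,
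\begin{equation}\label{eq:det}
|\Gamma_i(F)|^2\le|\Omega_i(F)^{-1}|\le\frac C{(\sigma(F)+\varepsilon)^2},\qquad
|D_i(F)|\le C\varepsilon^2|\Omega_i(F)^{-1}|\le C,\qquad0\le\Gamma_i(F)F\le I.
\end{equation}

\begin{lemma}\label{lem:apriori}
For every $N\ge2$ and $l\le i$, the matrices $A_{l|i}$ and $S_i$ are $O(\varepsilon)$, and the vectors $d_{l|i}$ and $\iota_i$ are $O(1)$. Moreover, for $i\ge1$,
\begin{equation}\label{eq:fd}
u_i=O(|d_{i-1|i-1}|+\varepsilon),\qquad S_i=M_iA_{i-1|i-1}+O\bigl(\varepsilon(|d_{i-1|i-1}|+\varepsilon)\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We use induction on $i$. The function $w\mapsto\varphi_i(w)-M_iw$ vanishes at $0$, and its derivative $\cM_i'(x_{i-1}+\tau w)-M_i$ is bounded by $C|w|(1+|w|)^C$. It is evaluated at points within $O(\varepsilon)$ of $d_{i-1|i-1}=O(1)$. Since an anomaly does not change when the same vector is added to all members, (\ref{eq:fd}) follows. So $S_i=O(\varepsilon)$ and $\iota_i=O(1)$, which is also true for $i=0$. The remaining bounds follow from (\ref{eq:filter})--(\ref{eq:det}), as $|\Gamma_i|\le C/\varepsilon$.
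\end{proof}

Let $\cF_i$ be generated by $v_i$, $e_i$, and all perturbations at times before $i$. Then $S_i$, $\iota_i$, and $A_{l|i-1}$ for $l<i$ are $\cF_i$-measurable, while $V_i$ is independent of $\cF_i$. Lemma \ref{lem:shift} gives
\begin{equation}\label{eq:condgain}
\EE[\Gamma_i\mid\cF_i]=\frac1nS_i^\T Q_i^{-1}\bigl(I-\EE D_i(V_i)\bigr)+O\bigl(\varepsilon^2\|\Gamma_i(V_i)\|_2+\varepsilon^3\bigr).
\end{equation}

\subsection{Expansion of one iteration}

In this subsection, $N\ge m+3$. Put
\[
s=1+\max_i\sigma(V_i)^{-1},\qquad\eta=\min\{1,\varepsilon s\},
\]
so that $\varepsilon\le\eta\le(\varepsilon s)^t$ for $0\le t\le1$. By Lemma \ref{lem:wishart} and H\"older's inequality,
\begin{equation}\label{eq:rule}
Z=O(\varepsilon^qs^p)\text{ with }p<3\quad\text{implies}\quad\EE|Z|\le C\varepsilon^q.
\end{equation}
Let $\Pi_i=V_i^+V_i$ and $\Xi_{l,i}=(I-\Pi_{l+1})\cdots(I-\Pi_i)$, with $\Xi_{l,l}=I$. Define
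\begin{equation}\label{eq:xi}
\xi_l=e_l+E_lw_l,\qquad w_l=\sum_{i>l}\Xi_{l,i-1}V_i^+(r_i-v_i).
\end{equation}

\begin{lemma}\label{lem:path}
We have $d=O(\eta)$ and $d=\varepsilon\xi+O(\varepsilon s\eta)$. Furthermore,
\begin{align*}
\iota_i&=r_i-v_i+O(\eta),&S_i&=\varepsilon M_iE_{i-1}+O(\varepsilon\eta),\\
A_{l|i}&=\varepsilon E_l\Xi_{l,i}+O(\varepsilon\eta),&\Omega_i^{-1}&=(V_iV_i^\T)^{-1}+O(s^2\eta).
\end{align*}
\end{lemma}

\begin{proof}
Since $\sigma(V_i)+\varepsilon\le(\sigma(F_i)+\varepsilon)(1+|S_i|/\varepsilon)$, Lemma \ref{lem:apriori} and (\ref{eq:det}) give
\[
\Omega_i^{-1}=O(\eta^2/\varepsilon^2),\qquad\Gamma_i=O(\eta/\varepsilon),\qquad D_i=O(\eta^2).
\]
From (\ref{eq:filter}), $d_{i|i}=\varepsilon e_i+O(\eta^2)$ and $A_{i|i}=\varepsilon E_i+O(\varepsilon\eta)$. Then (\ref{eq:fd}) yields the expansions of $\iota_i$ and $S_i$, and (\ref{eq:smoother}) yields $d=O(\eta)$.

We drop the index $i$ and decompose $\Gamma=\Pi\Gamma+(I-\Pi)\Gamma$. Because $V\Gamma=I-D-S\Gamma$ and $(I-\Pi)V^\T=0$,
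\begin{align*}
\Gamma&=V^+(I-D-S\Gamma)+(I-\Pi)S^\T\Omega^{-1}=V^++O(s\eta),\\
\Gamma F&=\Pi+V^+(S-aL^2\Gamma^\T-S\Gamma F)+(I-\Pi)S^\T\Gamma^\T=\Pi+O(\varepsilon s).
\end{align*}
Both $\Gamma F$ and $\Pi$ are bounded, so the last error is $O(\eta)$. Therefore $I-\Gamma F+\Gamma LE=I-\Pi+O(\eta)$, which gives the expansion of $A_{l|i}$. The expansion of $\Omega^{-1}$ follows from $\Omega^{-1}=\Gamma^\T\Gamma+\Omega^{-1}D$. That of $d$ follows by substitution into
\begin{equation}\label{eq:d}
d_l=d_{l|l}+\sum_{i>l}A_{l|i-1}\Gamma_i\iota_i.\qedhere
\end{equation}
\end{proof}

\begin{theorem}\label{thm:step}
Let $N\ge m+3$, let $b$ be given by (\ref{eq:b}) with $\rho=\nu/a$, and let
\begin{equation}\label{eq:T}
T_l(x)=\frac1N+\frac1\nu\sum_{i>l}\Bigl(1-\frac mn\Bigr)^{i-l-1}\Bigl(|r_i|^2_{Q_i^{-1}}+\frac mN\Bigr).
\end{equation}
Then, uniformly in $\tau\in[0,1]$ and locally uniformly in $x$,
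\[
\EE d=\varepsilon^2b(x)+O(\varepsilon^{5/2}),\qquad
\EE dd^\T=\varepsilon^2\diag(T_l(x)I)+O(\varepsilon^{5/2}),\qquad
\EE|d|^{5/2}=O(\varepsilon^{5/2}).
\]
\end{theorem}

\begin{proof}
The last estimate follows from $d=O(\varepsilon s)$ and (\ref{eq:rule}).

Since $\xi=O(s)$, we have $dd^\T-\varepsilon^2\xi\xi^\T=O(\varepsilon^2s^2\eta)=O((\varepsilon s)^{5/2})$. Given all $V_i$ and $v_i$, the vectors $\xi_l$ are independent and $N(0,(1/N+|w_l|^2)I)$. Now $w_k=0$ and
\[
w_{l-1}=V_l^+(r_l-v_l)+(I-\Pi_l)w_l.
\]
The two terms are orthogonal, and $V_l$, $v_l$, and $w_l$ are independent. By Lemma \ref{lem:wishart},
\[
\EE|w_{l-1}|^2=\frac1\nu\Bigl(|r_l|^2_{Q_l^{-1}}+\frac mN\Bigr)+\Bigl(1-\frac mn\Bigr)\EE|w_l|^2,
\]
which proves the second estimate.

For the mean, we use (\ref{eq:d}). By Lemma \ref{lem:path}, $D_l\iota_l=a\varepsilon^2(V_lV_l^\T)^{-1}(r_l-v_l)+O(\varepsilon^2s^2\eta)$, so
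\[
\EE d_{l|l}=\varepsilon^2\Bigl(g_l-\frac a\nu Q_l^{-1}r_l\Bigr)+O(\varepsilon^{5/2}).
\]
By (\ref{eq:det}) and Lemma \ref{lem:wishart}, $\|\Gamma_i(V_i)\|_2\le C$ and $\EE D_i(V_i)=O(\varepsilon^2)$. Thus (\ref{eq:condgain}) and Lemma \ref{lem:path} give
\[
\EE[A_{l|i-1}\Gamma_i\iota_i\mid\cF_i]=\frac{\varepsilon^2}nE_l\Xi_{l,i-1}E_{i-1}^\T M_i^\T Q_i^{-1}(r_i-v_i)+O(\varepsilon^3s).
\]
By independence, the leading term has the mean $\varepsilon^2M_i^\T Q_i^{-1}r_i$ if $l=i-1$, and zero if $l<i-1$. Adding the terms gives (\ref{eq:b}).
\end{proof}

The proof shows the origin of the discount. The residual $r_i$ acts on $x_i$ through an inverse sample covariance, whose mean is too large by the factor $1/\rho$. It acts on $x_{i-1}$ through a regression coefficient, which has no such bias.

\section{The limit of the iterates}\label{sec:limit}

\subsection{Convergence to a diffusion}

\begin{theorem}\label{thm:diffusion}
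Let $N\ge m+3$ and $\tau\in[0,1]$ be fixed, and let $W_0,\ldots,W_k$ be independent standard Brownian motions in $\mathbf R^m$. Suppose that the solutions of
\begin{equation}\label{eq:sde}
dx_l=-\rho^{-l}\nabla_{x_l}J_\rho(x)\,dt+\sqrt{T_l(x)}\,dW_l,\qquad l=0,\ldots,k,
\end{equation}
do not explode, as is the case when the Jacobians of $\cM_i$ and $\cH_i$ are bounded. Then the process $t\mapsto x^{\lfloor\gamma t\rfloor}$ from Algorithm \ref{alg:main} converges in distribution, as $\gamma\to\infty$, to the solution of (\ref{eq:sde}) started at $x^0$.
\end{theorem}

\begin{proof}
Since $T_l\ge1/N$, the coefficients are continuously differentiable. They grow at most linearly if the Jacobians are bounded. Apply Theorem \ref{thm:step} and Lemma \ref{lem:SV}.
\end{proof}

\subsection{The mean in the linear case}

For a linear problem, the anomalies do not depend on $x$, and $d$ is an affine function of $x$ with random coefficients. Hence $\EE d$ and $\EE dd^\T$ are polynomials in $x$ of degrees at most one and two, and a locally uniform estimate of such a polynomial is also an estimate of its coefficients. This allows us to let $j\to\infty$ first.

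\begin{theorem}\label{thm:mean}
Let the problem be linear and $N\ge2$. For all sufficiently large $\gamma$, the limit $\bar x(\gamma)=\lim_{j\to\infty}\EE x^j$ exists and does not depend on $x^0$, and
\[
\lim_{\gamma\to\infty}\bar x(\gamma)=\hat x(\rho),\qquad\rho=\frac{\max\{N-m-2,0\}}a.
\]
In particular, for $N\le m+2$ the limit is the free model run, whatever the data.
\end{theorem}

\begin{proof}
We will show that, as $\varepsilon\to0$,
\begin{equation}\label{eq:meanmap}
\EE d=-\kappa\,\mathcal T(x-\hat x(\rho))+o(\kappa)
\end{equation}
locally uniformly in $x$. Here $\kappa\in(0,1]$ and the matrix $\mathcal T$ may depend on $\varepsilon$, but $\mathcal T$ is bounded, and its eigenvalues $\lambda$ are real with $\lambda\ge c$ and $\kappa\lambda\le1+o(1)$. This is sufficient. Indeed, (\ref{eq:meanmap}) means that
\[
\EE x^j-\hat x(\rho)=(I-\kappa\mathcal T')(\EE x^{j-1}-\hat x(\rho))+\kappa\chi,
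\]
with $\mathcal T'=\mathcal T+o(1)$ and $\chi=o(1)$ independent of $j$. The spectrum is uniformly continuous on bounded sets of matrices, so the spectral radius of $I-\kappa\mathcal T'$ is at most $\max\{1-c\kappa,o(1)\}+o(\kappa)<1$. The inverse of $\mathcal T'$ is bounded because its determinant stays away from zero. Thus $\bar x(\gamma)-\hat x(\rho)=(\mathcal T')^{-1}\chi\to0$.

For $N\ge m+3$, Theorem \ref{thm:step} gives (\ref{eq:meanmap}) with $\kappa=\varepsilon^2$ and $\mathcal T=\diag(\rho^{-l}I)\nabla^2J_\rho$, a product of two positive definite matrices.

Let $N\le m+2$. Define $\kappa$ by $\kappa I=\varepsilon^2\EE(ZZ^\T+\varepsilon^2I)^{-1}$, where $Z$ is a standard Gaussian $m\times n$ matrix. Then $\kappa\le1$, and $\varepsilon^2=o(\kappa)$ by Lemma \ref{lem:wishart}. With $Z=Q_i^{-1/2}V_i$, the matrix $Q_i^{-1/2}\Omega_i(V_i)Q_i^{-1/2}$ lies between two constant multiples of $ZZ^\T+\varepsilon^2I$. Therefore the symmetric matrix $\Theta_i=a\varepsilon^2\kappa^{-1}\EE\,\Omega_i(V_i)^{-1}$ satisfies
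\[
cI\le\Theta_i\le CI,\qquad\kappa\Theta_i\le\varepsilon^2L_i^{-2}=I+o(1),\qquad\EE D_i(V_i)=\kappa\Theta_i+o(\kappa).
\]
Taking the trace, we get $\EE|\Omega_i(V_i)^{-1}|\le C\kappa/\varepsilon^2$. By (\ref{eq:det}), $\|\Gamma_i(V_i)\|_2\le C/\varepsilon$ and $\|D_i(V_i)\|_2^2\le C\,\EE|D_i(V_i)|\le C\kappa$. Now (\ref{eq:condgain}) shows that the sum in (\ref{eq:d}) has the mean $O(\varepsilon^2)=o(\kappa)$. Lemma \ref{lem:shift} shows that $\EE[D_i\mid\cF_i]=\EE D_i(V_i)+O(\varepsilon\kappa^{1/2})$, and $\varepsilon\kappa^{1/2}=o(\kappa)$. Since $u_i=M_id_{i-1|i-1}$, we obtain
\[
\EE d_i=\EE d_{i|i}+o(\kappa),\qquad\EE d_{i|i}=-\kappa\Theta_i\bigl(r_i-M_i\EE d_{i-1|i-1}\bigr)+o(\kappa).
\]
The vector $(r_i)$ is obtained from $x-\hat x(0)$ by a block lower triangular matrix with identity diagonal blocks. Solving the recursion gives (\ref{eq:meanmap}) with a bounded block lower triangular $\mathcal T$, whose diagonal blocks are $\Theta_i$.
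\end{proof}

\section{Stability in the linear case}\label{sec:stability}

In this section, the problem is linear and $N\ge m+3$. The exact LM method then converges for every $\gamma$. Without the artificial observation, the iterates of Algorithm \ref{alg:main} would be independent and identically distributed. Any divergence is thus caused by the combination of damping and sampling.

\begin{definition}
Algorithm \ref{alg:main} is stable on a problem if, for all sufficiently large $\gamma$ and all $x^0$, the iterates $x^j$ are bounded in $L^2$ and converge in distribution, and their averages $j^{-1}(x^1+\dots+x^j)$ converge almost surely to $\bar x(\gamma)$.
\end{definition}

\subsection{A Lyapunov criterion}

In the variables $z_l=\rho^{l/2}(x_l-\hat x_l(\rho))$, the drift becomes $-Kz$, where $K$ is the Hessian of $J_\rho$ with respect to $z$. Define symmetric matrices $C_i$ of rank $m$ by
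\[
z^\T C_iz=|\rho^{-1/2}z_i-M_iz_{i-1}|^2_{Q_i^{-1}},\qquad i=0,\ldots,k.
\]
This is the quadratic part of $\rho^{i-1}|r_i|^2_{Q_i^{-1}}$. Hence $K\ge C_0+\dots+C_k>0$, and $K$ equals this sum if there are no observations. The noise in $z_l$ has the variance $\rho^lT_l$. By (\ref{eq:T}), its quadratic part is $\sum_iU_{li}\,z^\T C_iz$, where
\begin{equation}\label{eq:U}
U_{li}=\frac{\beta^{\,i-l-1}}\nu\ \text{ for }i>l,\qquad U_{li}=0\ \text{ for }i\le l,\qquad\beta=\frac{1-m/n}\rho.
\end{equation}
For a symmetric matrix $Y$ with $m\times m$ diagonal blocks $Y_{ll}$, put $\Phi(z)=z^\T Yz$ and
\[
\cL_\lambda Y=-KY-YK+\lambda\sum_{i=1}^k\Bigl(\sum_{l<i}U_{li}\tr Y_{ll}\Bigr)C_i.
\]
Let $z'$ be the iterate that follows $z$. By Theorem \ref{thm:step},
\begin{equation}\label{eq:gen}
\gamma\,\EE[\Phi(z')-\Phi(z)]=-2z^\T YKz+\sum_l\rho^lT_l\tr Y_{ll}+\mathcal R(z),
\end{equation}
where $\mathcal R$ is a polynomial of degree at most two with coefficients $O(\varepsilon^{1/2})$. The quadratic part of the other two terms is $z^\T(\cL_1Y)z$. This leads to the usual criterion for systems with multiplicative noise \cite{Khasminskii}.

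\begin{lemma}\label{lem:lyap}
If $\cL_1Y<0$ for some $Y>0$, then Algorithm \ref{alg:main} is stable.
\end{lemma}

\begin{proof}
We have $z^j=\cA_jz^{j-1}+\chi_j$ with independent identically distributed pairs $(\cA_j,\chi_j)$ in $L^2$, and we extend this sequence to all integers $j$. Comparing the quadratic parts in (\ref{eq:gen}) gives $\EE\cA_j^\T Y\cA_j\le(1-c/\gamma)Y$ for large $\gamma$. Thus $\EE|\cA_j\cdots\cA_1|^2\le C(1-c/\gamma)^j$. The series $\tilde z^j=\sum_{t\le j}\cA_j\cdots\cA_{t+1}\chi_t$ converges in $L^2$ and defines a stationary ergodic sequence. The difference $z^j-\tilde z^j=\cA_j\cdots\cA_1(z^0-\tilde z^0)$ tends to zero geometrically in $L^2$, hence also almost surely. The ergodic theorem completes the proof.
\end{proof}

\subsection{Transfer of noise to the residuals}

For $0\le i,l\le k$, define
\[
Y^{(i)}=\int_0^\infty e^{-Kt}C_ie^{-Kt}\,dt\ge0,\qquad G_{il}=\tr Y^{(i)}_{ll}\ge0.
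\]
Then $KY^{(i)}+Y^{(i)}K=C_i$. The number $G_{il}$ is the stationary mean of $z^\T C_iz$ under the drift $-Kz$ and a unit white noise acting on $z_l$ alone. Similar quantities describe harmonic chains with a separate heat bath at each site \cite{Falasco}. We first show that $2G/m$ is doubly substochastic for every problem.

\begin{lemma}\label{lem:G}
All row sums and column sums of $G$ are at most $m/2$, and $G_{00}>0$.
\end{lemma}

\begin{proof}
The sum of row $i$ is $\tr Y^{(i)}=\frac12\tr(K^{-1/2}C_iK^{-1/2})$, and the matrix under the trace is at most $I$ and has rank $m$. The bound on the columns follows from $\sum_iY^{(i)}\le\int_0^\infty e^{-Kt}Ke^{-Kt}dt=I/2$. The integrand that defines $G_{00}$ is nonnegative, and it is positive at $t=0$.
\end{proof}

The worst case will turn out to be the matrix that reverses time. Although $K$ couples only neighboring times, this case can be approached. The construction borrows the concentric hierarchy of couplings of the spin chain in \cite{VRL}, now known as the rainbow chain. We call a problem isotropic if all $M_i$, $Q_i$, $H_i$, and $R_i$ are multiples of the $m\times m$ identity.

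\begin{lemma}\label{lem:rainbow}
For every $\delta>0$, there is an isotropic problem without observations such that $G_{i,k-i}\ge m/2-\delta$ for all $i$, and $Y^{(1)}+\dots+Y^{(k)}>0$.
\end{lemma}

\begin{proof}
For an isotropic problem, $K$, $C_i$, and $Y^{(i)}$ are Kronecker products with the identity, so it is enough to treat $m=1$ with a given $\rho>0$. Let $f_0,\ldots,f_k$ be the standard basis of $\mathbf R^{k+1}$. Enumerate $\{0,\ldots,k\}$ in two ways by
\[
(i_k,i_{k-1},\ldots,i_0)=(0,k,1,k-1,2,\ldots),\qquad l_t=k-i_t.
\]
For $t<k$, the set $\{i_0,\ldots,i_t\}$ is an interval $\{u+1,\ldots,v\}$, and $\{l_0,\ldots,l_{t+1}\}=\{u,\ldots,v\}$. Indeed, this holds for $t=k-1$, and lowering $t$ removes alternately the right ends and the left ends of both intervals.

For parameters $w,q>1$, define a vector $\psi$ and the problem by
\[
\psi_{l_t}=w^t,\qquad M_i=\rho^{-1/2}\psi_i/\psi_{i-1},\qquad Q_{i_t}=q^t.
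\]
Then $C_i\psi=0$ for $i\ge1$. Let $P_t$ be the orthogonal projection on the range of $K_t=C_{i_0}+\dots+C_{i_t}$, and let $P_{-1}=0$. It has rank $t+1$ and does not depend on $q$.

First let $q\to\infty$ with $w$ fixed. The matrix $Z_t=\sum_{h>t}Y^{(i_h)}$ satisfies $KZ_t+Z_tK=K-K_t$. Since $K\ge K_t\ge cq^{-t}P_t$,
\[
2cq^{-t}\tr(P_tZ_t)\le2\tr(KZ_t)=\tr(K-K_t)\le Cq^{-t-1}.
\]
Thus $\tr(P_tZ_t)\to0$. As $0\le Z_t\le I/2$, every limit point $Z$ of $Z_t$ satisfies $0\le Z\le(I-P_t)/2$. On the other hand, $\sum_iY^{(i)}=I/2$ and $\tr Y^{(i)}\le1/2$, so $\tr Z\ge(k-t)/2=\tr(I-P_t)/2$. Therefore $Z_t\to(I-P_t)/2$, and
\[
Y^{(i_t)}\to\tfrac12(P_t-P_{t-1})\qquad\text{as }q\to\infty.
\]

Now let $w\to\infty$. For $t<k$, the range of $P_t$ consists of the vectors in the span of $f_{l_0},\ldots,f_{l_{t+1}}$ that are orthogonal to $\psi$. The direction of the restriction of $\psi$ to these coordinates tends to $f_{l_{t+1}}$. Hence $P_t$ tends to the projection on the span of $f_{l_0},\ldots,f_{l_t}$, which is trivially true also for $P_k=I$. So $P_t-P_{t-1}\to f_{l_t}f_{l_t}^\T$. Choosing $w$ and then $q$ large gives $G_{i_t,l_t}\ge1/2-\delta$ for all $t$.

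Finally, suppose that $z\ne0$ is in the kernel of $Y^{(1)}+\dots+Y^{(k)}$. Then $e^{-Kt}z$ lies for all $t\ge0$ in the common kernel of $C_1,\ldots,C_k$, which is spanned by $\psi$. So $\psi$ is an eigenvector of $K$. This is impossible, because $K\psi=C_0\psi$ is a nonzero multiple of $f_0$, while $\psi_1>0$.
\end{proof}

\subsection{The critical ensemble size}

Let $\mathsf S$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere.

\begin{theorem}\label{thm:threshold}
Let $a=N-1$ and $N\ge m+3$, and let $\sigma_*$ be the smallest singular value of $\nu I-(\nu+1)\mathsf S$.
\begin{enumerate}
\item[(i)] If $\sigma_*\ge m/2$, then Algorithm \ref{alg:main} is stable on every linear problem with the given $m$ and $k$.
\item[(ii)] If $\sigma_*<m/2$, there is a linear problem with $H_i=I$ on which, for all sufficiently large $\gamma$ and all $x^0$,
\[
\liminf_{j\to\infty}j^{-1}\log\EE|x^j|^2>0.
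\]
\item[(iii)] If $\sigma_*<m/2-1$, there is a linear problem with $H_i=I$ on which, for all sufficiently large $\gamma$ and all $x^0$,
\[
\liminf_{j\to\infty}j^{-1}\log|x^j|>0\quad\text{almost surely}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\beta=1+1/\nu$, and the $k\times k$ matrix $U=(U_{li})$, $0\le l<k$, $1\le i\le k$, is the inverse of $\nu I-(\nu+1)\mathsf S$. Consider the matrix with the entries $U_{k-h,i}$, $1\le i,h\le k$, which equal $\beta^{i+h-k-1}/\nu$ if $i+h>k$ and zero otherwise. It is symmetric, nonnegative, and irreducible, and its norm is $|U|=1/\sigma_*$. By the Perron-Frobenius theorem, there are $p_1,\ldots,p_k>0$ with
\begin{equation}\label{eq:perron}
\sum_{l<i}U_{li}\,p_{k-l}=\frac{p_i}{\sigma_*},\qquad i=1,\ldots,k.
\end{equation}
Since $U_{li}$ is nondecreasing in $i$, we have $p_1\le\dots\le p_k$. For real $t$, put
\[
Y=\sum_{h=1}^kp_hY^{(h)}+\frac t2K^{-1},\qquad\pi_i=\sum_{l<i}U_{li}\sum_{h=1}^kG_{hl}\,p_h.
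\]
Then, with scalar terms $O(t)$,
\begin{equation}\label{eq:LY}
\cL_\lambda Y=\sum_{i=1}^k\bigl(\lambda\pi_i-p_i+O(t)\bigr)C_i-tI.
\end{equation}

(i) Let $0\le L<k$. By Lemma \ref{lem:G}, the numbers $\sum_{l\le L}G_{hl}$, $h=1,\ldots,k$, lie in $[0,m/2]$, and their sum is at most $(L+1)m/2$. Since $p$ is nondecreasing,
\[
\sum_{l\le L}\sum_{h=1}^kG_{hl}\,p_h\le\frac m2\sum_{l\le L}p_{k-l}.
\]
The inequality is strict for $L=0$, because $G_{00}>0$. Multiply it by $U_{Li}-U_{L+1,i}$, which is positive for $L<i$, and sum over $L<i$. By (\ref{eq:perron}), the result is
\[
\pi_i<\frac m{2\sigma_*}p_i\le p_i.
\]
For small $t>0$, we have $Y>0$ and $\cL_1Y\le-tI$ by (\ref{eq:LY}), and Lemma \ref{lem:lyap} applies.

(ii) We construct the problems for (ii) and (iii) together. Let $\lambda=1$ in case (ii), and $\lambda=1-2/m$ in case (iii). In both cases, $\lambda m>2\sigma_*>0$. For the problem of Lemma \ref{lem:rainbow}, (\ref{eq:perron}) gives $\pi_i\ge(m/2-\delta)p_i/\sigma_*$, so $\lambda\pi_i>p_i$ if $\delta$ is small. Choosing $t<0$ close to zero, we get
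\[
Y>0,\qquad\cL_\lambda Y>0,
\]
and the blocks $Y_{ll}$ are multiples of the identity. Keep this $Y$, and add observations with $H_i=I$ and with $R_i$ a large multiple of $I$. This changes $K$ arbitrarily little, so $\cL_\lambda Y>0$ remains true. Take $x_{\mathrm b}=0$, $y_i=0$, and operators without constant terms. Then $\hat x(\rho)=0$, and $\rho^lT_l$ is its quadratic part plus a positive constant. Therefore
\begin{equation}\label{eq:growth}
-2z^\T YKz+\lambda\sum_l\rho^lT_l\tr Y_{ll}\ge c\,(1+\Phi(z))\qquad\text{for all }z.
\end{equation}
For $\lambda=1$ and large $\gamma$, (\ref{eq:gen}) and (\ref{eq:growth}) give $\EE[1+\Phi(z^j)]\ge(1+c/(2\gamma))^j$. This proves (ii).

(iii) Let $\Psi=\log(1+\Phi)$. Its derivatives of order $h=1,2,3$ are bounded by $C(1+|z|)^{-h}$. Put
\[
\Delta=\Psi(z')-\Psi(z),\qquad\zeta=\frac{|z'-z|}{1+|z|}.
\]
All constants below are independent of $z$ and of large $\gamma$. Since $z'-z$ is affine in $z$, Theorem \ref{thm:step} gives $\EE\zeta^{5/2}\le C\varepsilon^{5/2}$.

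By (\ref{eq:filter}) and (\ref{eq:smoother}), $1+\Phi(z')$ is a ratio of polynomials in $\omega$, whose degrees are bounded in terms of $m$, $k$, and $N$. By Lemma \ref{lem:log}, $\Delta$ is within a bounded $L^{10}$ distance of some real number. That number is bounded, because $|\Delta|\le C$ on the event $\zeta\le1/2$, which has probability at least $1/2$. Thus $\|\Delta\|_{10}\le C$.

Let $\Delta_2$ be the second-order Taylor approximation of $\Delta$ at $z$. If $\zeta\le1/2$, then $|\Delta-\Delta_2|\le C\zeta^3$. If $\zeta>1/2$, then $|\Delta_2|\le C\zeta^{5/2}$. Hence
\[
\EE|\Delta-\Delta_2|\le C\,\EE\zeta^{5/2}+\|\Delta\|_{10}\,\PP(\zeta>1/2)^{9/10}\le C\varepsilon^{9/4}.
\]
We compute $\EE\Delta_2$ from Theorem \ref{thm:step}, in which the errors of the first and the second moments are now at most $C\varepsilon^{5/2}(1+|z|)$ and $C\varepsilon^{5/2}(1+|z|)^2$. This gives
\[
\gamma\,\EE\Delta\ge\frac{-2z^\T YKz+\sum_l\rho^lT_l\tr Y_{ll}}{1+\Phi(z)}
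-\frac{2\sum_l\rho^lT_l\,|(Yz)_l|^2}{(1+\Phi(z))^2}-C\varepsilon^{1/4}.
\]
By the Cauchy-Schwarz inequality, $|(Yz)_l|^2\le|Y_{ll}|\,\Phi(z)=m^{-1}\Phi(z)\tr Y_{ll}$. So (\ref{eq:growth}) with $\lambda=1-2/m$ yields $\EE\Delta\ge c/(2\gamma)$ for all $z$ and all large $\gamma$. The increments of $\Psi(z^j)$ thus have conditional means at least $c/(2\gamma)$ and bounded variances. By the strong law of large numbers for martingales, $\liminf_j\Psi(z^j)/j\ge c/(2\gamma)$ almost surely.
\end{proof}

\begin{corollary}\label{cor:pi}
Let $\alpha_k=\bigl(4\sin\frac\pi{4k+2}\bigr)^{-1}$. In Theorem \ref{thm:threshold}, case (i) occurs if $\nu\ge(m+2)\alpha_k$, case (ii) if $\nu<m\alpha_k$, and case (iii) if $\nu<(m-2)\alpha_k$. The sizes $N\ge m+3$ for which the standard method is stable on all linear problems form a half-line $N\ge N_*(m,k)$, and
\[
N_*(m,k)\sim\frac{km}\pi\qquad\text{as }k,m\to\infty.
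\]
\end{corollary}

\begin{proof}
The matrix $(I-\mathsf S)^\T(I-\mathsf S)$ is the second difference matrix with one fixed and one free end. Its smallest eigenvalue is $4\sin^2\frac\pi{4k+2}$, so $\sigma(I-\mathsf S)=1/(2\alpha_k)$. Since $|\mathsf S|\le1$, we have $\sigma_*\ge\nu/(2\alpha_k)-1$. The matrix $U$ dominates the nonnegative matrix $\nu^{-1}(I-\mathsf S)^{-1}$ entrywise, so $\sigma_*\le\nu/(2\alpha_k)$. Finally, the entries of $U$ are nonincreasing in $\nu$, and $\alpha_k\sim k/\pi$.
\end{proof}

For example, for $m=40$ and $k=50$, almost sure divergence is possible whenever $43\le N\le652$, and stability is assured for $N\ge718$. For any $m\ge3$ and $N\ge m+3$, almost sure divergence is possible on a long enough window.

\section{A corrected method}\label{sec:corrected}

\subsection{Changing the divisor}

The choice $a=\nu$ is the one that makes the inverse of a Gaussian sample covariance unbiased \cite{Hartlap}. It changes only the gain, at no cost. It gives $\rho=1$, so the drift in (\ref{eq:sde}) becomes exactly $-\nabla J$. It also removes the growth of the critical ensemble size with the window.

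\begin{theorem}\label{thm:corrected}
Let $a=N-m-2$ and $N\ge2m+3$. Then Algorithm \ref{alg:main} is stable on every linear problem, for every $k$, and $\bar x(\gamma)$ converges to the exact 4DVAR solution as $\gamma\to\infty$.
\end{theorem}

\begin{proof}
Now $\beta=1-m/n\in(0,1)$ in (\ref{eq:U}), and $n\le2\nu$. Hence $m\sum_{l<i}U_{li}=(n/\nu)(1-\beta^i)\le2(1-\beta^k)$. Since $\sum_iC_i\le K$, we get $\cL_1I\le-2\beta^kK<0$. Apply Lemma \ref{lem:lyap} and Theorem \ref{thm:mean}.
\end{proof}

\subsection{Convergence in the nonlinear case}

The leading term $\varepsilon\xi$ of the step is odd in the perturbations of the observations, by (\ref{eq:xi}). It can therefore be cancelled by antithetic sampling \cite{HM}.

\begin{algorithm}[Corrected EnKS-4DVAR]\label{alg:anti}
Given $x^0$, $N\ge m+3$, $\tau\in[0,1]$, penalties $\gamma_j\ge1$, and a level $J_{\max}\ge J(x^0)$. For $j=1,2,\ldots$, perform one iteration of Algorithm \ref{alg:main} from $x^{j-1}$ twice, with $a=N-m-2$ and $\gamma=\gamma_j$. The second run reuses the perturbations $V_i^\mu$ of the first and changes the sign of all $\tilde W_i^\mu$. Let $\bar d$ be the average of the two steps. Set $x^j=x^{j-1}+\bar d$ if $J(x^{j-1}+\bar d)\le J_{\max}$, and $x^j=x^{j-1}$ otherwise.
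\end{algorithm}

The level $J_{\max}$ serves only to keep the iterates bounded.

\begin{theorem}\label{thm:antithetic}
Suppose that $\sum_j\gamma_j^{-1}=\infty$ and $\sum_j\gamma_j^{-5/4}<\infty$, for example $\gamma_j=j$. Then, for every fixed $N\ge m+3$ and $\tau\in[0,1]$, the iterates of Algorithm \ref{alg:anti} are bounded, and $\nabla J(x^j)\to0$ almost surely.
\end{theorem}

\begin{proof}
A bound on $J$ bounds all $r_i$, and thus successively $x_0,\ldots,x_k$. So the iterates stay in a fixed compact set. By Lemma \ref{lem:path}, $\bar d=O(1)$ and $\bar d=O(\varepsilon s\eta)$, where $\varepsilon=\gamma_j^{-1/2}$. The two runs have the same distribution. Therefore Theorem \ref{thm:step} and (\ref{eq:rule}) give, conditionally on $x^{j-1}=x$,
\[
\EE\bar d=-\gamma_j^{-1}\nabla J(x)+O(\gamma_j^{-5/4}),\qquad\EE|\bar d|\le C\gamma_j^{-1},\qquad\EE|\bar d|^2\le C\gamma_j^{-5/4}.
\]
It remains to argue as for stochastic gradient methods \cite{BT}. Since $\nabla^2J$ grows at most polynomially, $J(x+\bar d)=J(x)+\nabla J(x)^\T\bar d+O((\varepsilon s)^{5/2})$. Also, $J(x^j)\le J(x+\bar d)$ whether or not the step is accepted. With $\phi_j=|\nabla J(x^j)|$, we obtain
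\[
\EE J(x^j)\le\EE J(x^{j-1})-\gamma_j^{-1}\EE\phi_{j-1}^2+C\gamma_j^{-5/4}.
\]
As $J\ge0$, it follows that $\sum_j\gamma_j^{-1}\EE\phi_{j-1}^2<\infty$, and so $\liminf_j\phi_j=0$ almost surely. On the compact set, $\nabla J$ is bounded and Lipschitz, hence
\[
|\phi_j^3-\phi_{j-1}^3|\le C\bigl(\phi_{j-1}^2|\bar d|+|\bar d|^2\bigr).
\]
The expectations of the right sides are summable. Thus $\phi_j$ converges almost surely, and its limit is zero.
\end{proof}

\section{Conclusion}

With a fixed ensemble, heavy damping does not turn EnKS-4DVAR into gradient descent. For $N\ge m+3$, it produces a diffusion driven by a discounted objective function, and the method is stable on all linear problems exactly when $N\ge N_*(m,k)\sim km/\pi$. For $N\le m+2$, it removes the data from the limiting mean of a linear problem. A different divisor in the sample covariances restores the correct drift and gives stability with $2m+3$ members on any window. Two antithetic runs with $m+3$ members and a growing penalty suffice to approach the stationary points of the nonlinear problem.

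These results have limits. The size of $\gamma$ that they require depends on the problem, and the examples of divergence use widely separated scales, so $N_*$ describes the worst case. The negative results concern a constant penalty without an acceptance test, which is the setting of \cite{BGM}. We have not treated finite differences of nonlinear observation operators, or the assimilation of the penalty in a separate analysis step. The corrected method still needs more members than the dimension of a single state, and it remains open if localization can replace $m$ by a local dimension.

\end{document}
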